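\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dlow}{\underline{d}}
\newcommand{\dup}{\overline{d}}

\begin{document}

\title{Packet Delay and Order-Optimal Relay Placement in\\
Long One-Dimensional Seafloor Optical Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
In a one-dimensional seafloor optical wireless network, the relay
placement that maximizes throughput makes all $N$ links saturate at the
same load. This paper asks what that does to the packet delay. We assume
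Poisson traffic, packet sizes bounded above and away from zero, a fixed
mean relay spacing, and a convexity and decay condition on the link rate
that the standard optical channel model satisfies. For large $N$ and
every load $\rho\in[1/2,1)$ relative to the maximum throughput, we prove
that the mean delay of the throughput-optimal placement is of order
$N+(\log N)^{5/2}/(1-\rho)$. The usual independence approximation gives
$N/(1-\rho)$. We then prove that the least mean delay over all placements
is of order $N+(\log N)^{3/2}/(1-\rho)$, and we give an explicit
placement that attains this order. The throughput-optimal placement thus
loses a factor of order $\log N$ in delay when $1-\rho\le 1/N$. The
proofs relate the backlog of the network to the discrepancy that governs
random up-right matching in the plane.
\end{abstract}

\section{Introduction}

Optical wireless links carry data under water at high rates, but only
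over short distances. To monitor a long stretch of the deep seafloor,
Inoue, Kodama, and Kimura \cite{IKK} proposed the \textit{seafloor
optical wireless network} (SOWN), in which anchored relays collect
sensor data and pass it from hop to hop to a cabled sink. They found the
placement of $N$ relays on a line that maximizes the traffic the network
can carry. Its hops are short near the sink, where the traffic is heavy,
and they lengthen toward the far end.

\subsubsection*{Motivation}

This placement has a special feature: \textit{every link has the same
utilization}. With constant spacing, only the link next to the sink
saturates as the load grows. With optimal spacing, all $N$ links
saturate together. Since the network is meant for real-time monitoring,
it is natural to ask how much delay these $N$ bottlenecks cause, and
whether the throughput-optimal placement is the right one for a network
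operated close to its maximum throughput.

The analysis in \cite{IKK} concerns stability and does not address these
questions. Treating the links as independent queues gives a delay of
order $N/(1-\rho)$ at utilization $\rho$. However, a packet keeps its
size from one hop to the next, so the queues are strongly dependent. The
classical exact solution for such a collection line \cite{SK} requires
that the link rates do not increase toward the sink. In the optimized
SOWN they increase at every hop.

\subsubsection*{Contributions}

We answer both questions up to constant factors for long one-dimensional
networks. We assume Poisson traffic, packet sizes in a fixed positive
range, a fixed mean spacing, and the condition on the link rate in
Assumption~\ref{as:R}. Let $\rho$ be the offered traffic divided by the
maximum throughput. The following results hold for all sufficiently
large $N$, uniformly in $\rho\in[1/2,1)$.

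First, the mean delay of the throughput-optimal placement is of order
\[
N+\frac{(\log N)^{5/2}}{1-\rho}
\]
(Theorem~\ref{th:star}). The first term is the order of the transmission
time alone. In heavy traffic, the $N$ bottlenecks together therefore
cost only as much as $(\log N)^{5/2}$ independent queues.

Second, the least mean delay over \textit{all} placements at the same
offered traffic is of order
\[
N+\frac{(\log N)^{3/2}}{1-\rho}
\]
(Theorem~\ref{th:best}). This order is attained by an explicit
correction of the throughput-optimal placement, which shortens the hops
near the far end. The correction tends to zero as $\rho\to1$, yet it
reduces the delay by a factor of order $\log N$ whenever
$1-\rho\le 1/N$.

Third, we locate the excess. Under the throughput-optimal placement with
$1-\rho\le1/N$, a constant fraction of the mean backlog is held by
far-end relays that carry a vanishing fraction of the traffic
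(Corollary~\ref{cor:where}).

\subsubsection*{Organization}

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:model} describes the model. Section~\ref{sec:main}
derives a variational formula for the backlog and states the main
theorems. Section~\ref{sec:compare} compares the placements and draws
further consequences, and Section~\ref{sec:concl} concludes. The three
theorems are proved in the appendices.

\section{Related works}
\label{sec:related}

The network model and the throughput-optimal placement are due to Inoue
et al.\ \cite{IKK}. We use their structure theorem, stated below as
Lemma~\ref{le:IKK}.

The independence approximation for packet networks goes back to
Kleinrock \cite{Kle}. Exact results for collection networks with
deterministic service were obtained by Morrison \cite{Mor} and by Boxma
and Resing \cite{BR} for equal link rates, and by Shalmon and Kaplan
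\cite{SK} for rates that do not increase in the direction of flow. In
these cases the last link is the only bottleneck. Burchard et al.\
\cite{BLC} showed that the delay over $H$ links with cross traffic can
grow like $H\log H$ at a fixed load when packets keep an unbounded
random size. Our bound on packet sizes excludes that effect. The
sample-path argument in Lemma~\ref{le:V} is the standard min-plus
description of constant-rate links and packetizers \cite{LBT}.

The exponents in our results come from planar matching. For $n$ random
points in a square, the largest excess of points under a monotone curve
is of order $\sqrt n(\log n)^{3/4}$. The lower bound is due to Shor
\cite{Shor}, and the upper bound to Leighton and Shor \cite{LS} and Rhee
and Talagrand \cite{RT}; see also \cite{Tal}. Gaussian versions were
studied by Ding and Wirth \cite{DW}. Otto et al.\ \cite{OPW} and Cheng
et al.\ \cite{COP} recently proved that leading constants exist in
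related Gaussian problems. Theorem~\ref{th:Z} below is a variant of this
known estimate, and we claim no novelty for its exponent. We include a
proof because we need compound Poisson input on strips of unequal
widths, with the logarithm of the number of strips in place of that of
the number of points. The proof adapts Shor's triangle construction and
the decompositions by scale in \cite{LS,Tal,OPW}.

Planar matching has been applied to queues before, in dynamic bin
packing. Lelarge \cite{Lel} used it to obtain tight heavy-load bounds
for Best Fit. Shah and Tsitsiklis \cite{ST} gave a policy with mean
queue size $O(h(\log h)^{3/2})$, where $h=1/(1-\rho)$. The idea of
balancing the discrepancy against spare capacity, which turns the
exponent $3/4$ into $3/2$, is already present there. Those papers
concern a single station. We know of no earlier determination of the
order of the delay in a collection line whose links all saturate
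together, or of its minimum over placements.

\section{Model}
\label{sec:model}

We use the geometry of \cite{IKK}. The sink is at the origin, and relays
$1,\ldots,N$ lie in this order on $[0,L]$, with relay $N$ at $L$. A
\textit{placement} is a vector $\bm d=(d_1,\ldots,d_N)$ of nonnegative
hop lengths with sum $L$. Link $i$ has length $d_i$ and leads from relay
$i$ to relay $i-1$, where relay $0$ is the sink. Each packet enters the
network at the nearest node. With $d_{N+1}=0$, the length of the cell of
relay $i$ and the length of the region served by link $i$ are,
respectively,
\begin{equation}
w_i=\frac{d_i+d_{i+1}}2,
\qquad
m_i=\sum_{n=i}^N w_n=\frac{d_i}2+\sum_{n=i+1}^N d_n .
\label{eq:m}
\end{equation}
Link $i$ transmits at rate $R(d_i)$. We write $\chi(d)=-dR'(d)/R(d)$.

\begin{assumption}\label{as:R}
The function $R:[0,\infty)\to(0,\infty)$ is continuously differentiable,
convex, and strictly decreasing to zero, and
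$\liminf_{d\to\infty}\chi(d)>0$.
\end{assumption}

Only the last condition is additional to those of \cite{IKK}. It holds
for the optical channel model used there,
$R(d)=c_1\log(1+c_2e^{-c_3d}(c_4+d)^{-c_5})$ with positive constants,
for which $\chi(d)\sim c_3d$. Convexity and strict decrease give $R'<0$.
Hence $\chi$ is bounded away from zero on $[d,\infty)$ for each $d>0$.

\begin{assumption}\label{as:traffic}
Packets are generated by a Poisson process of rate $\lambda$, at
independent uniform locations in $[0,L]$. Their sizes are independent of
everything else and are distributed as a random variable $S\in[b,1]$,
where $b>0$. A packet keeps its size along its route.
\end{assumption}

The unit of data is thus the maximum packet size, and constant sizes are
allowed. Each relay has an unlimited buffer and forwards completely
received packets in first-in first-out order, without idling. We put
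$B=\E[S]$ and $q=\lambda B/L$. The \textit{spare capacity} of link $i$ is
\[
\sigma_i=R(d_i)-qm_i,
\]
and a placement is \textit{stable} if all $\sigma_i$ are positive. The
maximum throughput per unit length is
$q^*=\max_{\bm d}\min_i R(d_i)/m_i$.

\begin{lemma}[{\cite[Theorems 7, 10, and 12]{IKK}}]\label{le:IKK}
There is an $L_0$, depending only on $R$, such that for $L>L_0$ the
maximum $q^*$ is attained by a placement $\bm d^*$ with
\[
0<d_1^*<\cdots<d_N^*,
\qquad
R(d_i^*)=q^*m_i^*,\quad i=1,\ldots,N.
\]
\end{lemma}

We call $\bm d^*$ the throughput-optimal placement. We define the load
by $\rho=q/q^*$ and write $\eps=1-\rho$. For a stable placement, let
$D(\bm d,\rho)$ be the long-run mean time from the generation of a
packet to its complete reception at the sink. Access and propagation
times are neglected, so packets collected by the sink itself have zero
delay. For a placement that is not stable, we set $D(\bm d,\rho)=\infty$.

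We study long networks with a fixed mean spacing $\ell>0$, so that
\[
L=\ell N .
\]
Assumptions~\ref{as:R} and \ref{as:traffic} are in force throughout. The
symbols $c$, $C$, and $N_0$ denote positive constants that depend only
on $R$, $\ell$, and $b$ and may change from line to line. We write
$f\asymp g$ if $cg\le f\le Cg$. In particular, no constant depends on
$N$ or $\rho$.

\section{Delay analysis and placement method}
\label{sec:main}

We first express the total backlog through the input processes. Let
$A_i(t)$ be the amount of data generated in the cell of relay $i$ during
$(0,t]$, and let $X_i(t)=A_i(t)-qw_it$. The $X_i$ are independent
centered compound Poisson processes. Define
\begin{equation}
V=\sup_{0=u_0\le u_1\le\cdots\le u_N}\;
\sum_{i=1}^N\bigl\{X_i(u_i)-\sigma_i(u_i-u_{i-1})\bigr\}.
\label{eq:V}
\end{equation}

\begin{lemma}\label{le:V}
For a stable placement, the long-run mean number $Q$ of packets in the
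relays satisfies $Q=\lambda D(\bm d,\rho)$ and
\begin{equation}
\max\biggl\{\E[V],\ \sum_{i=1}^N\frac{qm_i}{R(d_i)}\biggr\}
\le Q\le\frac{\E[V]+N}{b}.
\label{eq:Q}
\end{equation}
\end{lemma}

\begin{proof}
Start with an empty network. Let $P_i(t)$ be the total size of the
packets that relay $i$ has completely transmitted by time $t$, and put
$P_{N+1}=0$. The amount of data that relay $i$ has transmitted by time
$t$ is
\[
F_i(t)=\inf_{0\le s\le t}\{A_i(s)+P_{i+1}(s)+R(d_i)(t-s)\}.
\]
At most one packet per relay is partly transmitted, so
$F_i-1\le P_i\le F_i$. Applying this for $i=1,\ldots,N$ gives
$F(t)-N\le P_1(t)\le F(t)$, where
\[
F(t)=\inf_{t=s_0\ge s_1\ge\cdots\ge s_N\ge0}\;
\sum_{i=1}^N\{A_i(s_i)+R(d_i)(s_{i-1}-s_i)\}.
\]
The total size of the packets in the network is $\sum_iA_i(t)-P_1(t)$.
Their number $Q(t)$ therefore lies between $V(t)$ and $(V(t)+N)/b$,
where $V(t)=\sum_iA_i(t)-F(t)$.

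Put $u_i=t-s_i$ and reverse time. By (\ref{eq:m}),
$\sum_iw_iu_i=\sum_im_i(u_i-u_{i-1})$. Thus $V(t)$ has the law of the
supremum (\ref{eq:V}) restricted to $u_N\le t$. (Replacing the reversed
paths by their right-continuous versions almost surely leaves the
supremum unchanged.) Hence $\E[V(t)]\uparrow\E[V]$. This limit is finite,
because $V\le\sum_i\sup_u\{X_i(u)-u\min_j\sigma_j/N\}$ and each term is
the stationary workload of a stable M/G/1 queue with bounded jobs.

It follows that $\sup_t\E[Q(t)]<\infty$. A long enough interval without
arrivals empties a network that holds a bounded number of packets, so
the probability of being empty stays bounded away from zero. The network
therefore regenerates at its emptying times, with a finite mean cycle
length. Little's law applies, and time averaging gives the two bounds
that involve $\E[V]$. Finally, link $i$ is transmitting a packet for a
fraction $qm_i/R(d_i)$ of the time, which gives the remaining bound.
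\end{proof}

A vector $(u_i)$ in (\ref{eq:V}) describes a staircase in the plane of
position and past time. It gains the excess data generated under the
staircase and pays $\sigma_i$ per unit of rise at link $i$. To estimate
the gain, for a set $I$ of relays we define
\[
Z_I(T)=\sup\biggl\{\sum_{i\in I}X_i(u_i):\
(u_i)_{i\in I}\text{ is nondecreasing with values in }[0,T]\biggr\}.
\]
We also write $w(I)=\sum_{i\in I}w_i$, and $\nu_I=\lambda w(I)/L$ for
the rate at which packets enter these relays.

\begin{theorem}\label{th:Z}
Let $I$ be a set of $n$ relays with $w(I)>0$.
\begin{itemize}
\item[(i)] For every $T>0$,
$\E[Z_I(T)]\le C\sqrt{\nu_IT}\,(\log(n+1))^{3/4}$.
\item[(ii)] There is an $r_0$, depending only on $b$, with the following
property. If $r\ge r_0$ is an integer, $w_i\le w(I)/r$ for all $i\in I$,
and $\nu_IT\ge r^4$, then
\[
\E[Z_I(T)]\ge c\sqrt{\nu_IT}\,(\log r)^{3/4}.
\]
This remains true if the $u_i$ are restricted to multiples of $T/r$.
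\end{itemize}
\end{theorem}

\noindent
Theorem~\ref{th:Z} is proved in Appendix~\ref{ap:Z}. It leads to our
first main result.

\begin{theorem}\label{th:star}
Under Assumptions~\ref{as:R} and \ref{as:traffic}, for $L=\ell N$,
$N\ge N_0$, and $1/2\le\rho<1$,
\[
D(\bm d^*,\rho)\asymp N+\frac{(\log N)^{5/2}}{1-\rho}.
\]
\end{theorem}

\begin{remark}\label{re:why}
The exponent $5/2$ has the following informal explanation. The relays
with $m_i^*$ between $2^{-k-1}L$ and $2^{-k}L$ receive new packets at a
rate of order $2^{-k}$, and their spare capacity is of order
$\eps2^{-k}$. They contribute about
\[
\sup_{T>0}\bigl\{\sqrt{2^{-k}T}\,(\log N)^{3/4}-\eps2^{-k}T\bigr\}
=\frac{(\log N)^{3/2}}{4\eps}
\]
to $V$, whatever the value of $k$. The maximizing $T$ doubles from one
group to the next, so the staircases of the groups can be joined into a
single one. The number of groups is of order $\log N$.
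\end{remark}

\noindent
The proof of Theorem~\ref{th:star} is in Appendix~\ref{ap:star}.

Remark~\ref{re:why} also suggests an improvement. The groups with large
$k$ occupy little of the line, so their hops can be shortened at little
cost to the others. We shorten them so as to obtain a spare capacity of
order at least $\sqrt{m_i^*/L}$ times a common factor, in place of
$m_i^*/L$ times that factor. Define the constants
\begin{equation}
\dup=R^{-1}(R(\ell)/4),
\qquad
\beta=\max_{0\le d\le\dup}\chi(d).
\label{eq:beta}
\end{equation}
Algorithm~\ref{alg} gives the resulting \textit{tapered placement}
$\bm d^\circ$. Once $\bm d^*$ and $\beta$ are known, it takes $O(N)$
operations.

\begin{algorithm}[t]
\caption{The tapered placement.}
\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require Number of relays $N$, length $L=\ell N$, rate function $R$, and
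load $\rho$.
\Ensure A placement $\bm d^\circ$.
\State Compute $\bm d^*$ by \cite[Algorithm 1]{IKK}, and $m_i^*$ by
(\ref{eq:m}).
\State $\phi_i\gets\sqrt{L/m_i^*}$ for $i=1,\ldots,N$, and
$\bar\phi\gets L^{-1}\sum_id_i^*\phi_i$.
\State $\tau\gets\min\{1-\rho,\,N^{-1/2}\}/(\beta+2)$.
\State $d_i^\circ\gets d_i^*\,\{1-\tau(\phi_i-\bar\phi)\}$ for
$i=1,\ldots,N$.
\end{algorithmic}
\end{algorithm}

Our second main result shows that this correction removes one logarithm,
and that no placement does better by more than a constant factor.

\begin{theorem}\label{th:best}
Under Assumptions~\ref{as:R} and \ref{as:traffic}, for $L=\ell N$,
$N\ge N_0$, and $1/2\le\rho<1$, the vector $\bm d^\circ$ is a stable
placement and
\[
\inf_{\bm d}D(\bm d,\rho)\asymp D(\bm d^\circ,\rho)
\asymp N+\frac{(\log N)^{3/2}}{1-\rho}.
\]
\end{theorem}

\noindent
The proof of Theorem~\ref{th:best} is in Appendix~\ref{ap:best}. Its
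lower bound rests on the fact that, near the maximum throughput, every
stable placement covers a constant fraction of the line with links whose
spare capacity is $O(1-\rho)$.

\section{Performance Comparison and Extension}
\label{sec:compare}

\subsection{Comparison of placements}

Theorems~\ref{th:star} and \ref{th:best} immediately give the cost in
delay of optimizing for throughput.

\begin{corollary}
In the setting of Theorem~\ref{th:best}, if $1-\rho\le1/N$, then
\[
\frac{D(\bm d^*,\rho)}{\inf_{\bm d}D(\bm d,\rho)}\asymp\log N .
\]
If $1-\rho\ge(\log N)^{5/2}/N$, then both delays are of order $N$.
\end{corollary}

For reference, consider the constant spacing $d_i=\ell$ at its own
utilization $\rho_{\mathrm c}=qm_1/R(\ell)\in[1/2,1)$. The expression in
(\ref{eq:V}) is then $\sum_iA_i(u_i)-R(\ell)u_N$, which is largest when
all $u_i$ equal $u_N$. This is the familiar reduction to a single queue
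\cite{Mor,SK}. The Pollaczek--Khinchine formula gives
$\E[V]=\rho_{\mathrm c}\E[S^2]/(2B(1-\rho_{\mathrm c}))$. The link
utilizations sum to at least $\rho_{\mathrm c}N/2$, so the delay is of
order $N+1/(1-\rho_{\mathrm c})$ by Lemma~\ref{le:V}. Note that
$\rho_{\mathrm c}$ is measured against a smaller capacity than $\rho$.

The independence approximation treats each link of $\bm d^*$ as an M/M/1
queue and gives $Q=N\rho/(1-\rho)$. For $1-\rho\le1/N$, it overestimates
the delay by a factor of order $N/(\log N)^{5/2}$.
Table~\ref{tab} collects these results.

\begin{table}[t]
\centering
\caption{Order of the mean delay for $L=\ell N$ and large $N$.}
\label{tab}
\begin{tabular}{|l|l|}
\hline
Placement & Mean delay\\
\hline
Constant spacing, at its own utilization & $N+1/(1-\rho_{\mathrm c})$\\
Tapered, and best possible & $N+(\log N)^{3/2}/(1-\rho)$\\
Throughput-optimal & $N+(\log N)^{5/2}/(1-\rho)$\\
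Throughput-optimal, independence approximation & $N/(1-\rho)$\\
\hline
\end{tabular}
\end{table}

\subsection{Location of the backlog}

One might expect nearly all queueing to occur where the traffic is
heavy. Under the throughput-optimal placement this is not so.

\begin{corollary}\label{cor:where}
In the setting of Theorem~\ref{th:star}, suppose that $1-\rho\le1/N$.
There is a $\gamma>0$, depending only on $R$, such that the relays with
$m_i^*\le L^{1-\gamma}$ hold on average at least $cQ$ packets. At most a
fraction $L^{-\gamma}$ of the traffic passes through these relays.
\end{corollary}

\begin{proof}
These relays form a final segment $j,\ldots,N$, which is unaffected by
the relays downstream. By the proof of Lemma~\ref{le:V}, their mean
number of packets is at least the mean of (\ref{eq:V}) restricted to
$u_1=\cdots=u_{j-1}=0$. With $\gamma=a/4$, where $a$ is the constant of
Lemma~\ref{le:geom}, the staircase used for the lower bound in
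Appendix~\ref{ap:star} satisfies this restriction. Its mean value is at
least $c(\log N)^{5/2}/\eps$, which is at least $cQ$ when $\eps\le1/N$.
The last assertion follows from the definition of $m_i^*$.
\end{proof}

\subsection{Extension to other service orders}

The order of service enters our arguments only through Lemma~\ref{le:V}.
Its proof needs three properties: a relay does not idle while it holds a
packet, it does not interrupt a transmission, and the scheduling rule
starts afresh when the network empties. All our results therefore hold
for every rule with these properties. In particular, no such priority
rule can replace the change of placement in Algorithm~\ref{alg}.

\section{Conclusions}
\label{sec:concl}

For long one-dimensional SOWNs satisfying Assumptions~\ref{as:R} and
\ref{as:traffic}, we determined the order of the mean delay at all loads
from one half of the maximum throughput upward. The coefficient of
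$1/(1-\rho)$ is of order $(\log N)^{5/2}$ for the throughput-optimal
placement. Its least possible order is $(\log N)^{3/2}$, and a small
explicit change of the hop lengths attains it.

We have not evaluated the constants or the threshold $N_0$, so the
results do not quantify the gain in a network of a few relays. The
leading constants, unbounded packet sizes, and two-dimensional networks
remain to be studied.

\appendix

\section{Proof of Theorem~\ref{th:Z}}
\label{ap:Z}

Put $\mu=\nu_IT$. Divide the unit square into vertical strips of widths
$w_i/w(I)$, $i\in I$, and rescale time by $T$. The packets then form a
Poisson process of intensity $\mu$ on $[0,1]^2$, marked by their sizes.
For a bounded function $f$, let $X(f)$ be the sum of $Sf(x,t)$ over the
packets, minus its mean. For a set $G$, write $X(G)=X(1_G)$ and let
$|G|$ be its area. Then $Z:=Z_I(T)$ is the supremum of $X(G)$ over the
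\textit{staircases} $G$, that is, the regions under nondecreasing
functions that are constant on each strip.

\subsection{The upper bound}

\begin{lemma}\label{le:union}
Let $(f_j)$ be a countable family of functions with values in
$\{-1,0,1\}$. If $\sum_je^{-\kappa_j}\le1$ and $0<\theta\le1$, then
\[
\E\Bigl[\sup_j\bigl\{X(f_j)-\theta\mu\|f_j\|_1-\kappa_j/\theta\bigr\}\Bigr]\le0 .
\]
\end{lemma}

\begin{proof}
Since $e^y-1-y\le y^2$ for $|y|\le1$, we have
$\E[e^{\theta X(f_j)}]\le\exp(\theta^2\mu\|f_j\|_1)$. The supremum $\Xi$
therefore satisfies $\E[e^{\theta\Xi}]\le\sum_je^{-\kappa_j}\le1$, and
Jensen's inequality applies.
\end{proof}

For $h:[0,1]\to\mathbb R$, let
\[
G(h)=\bigl\{(x,t)\in[0,1]^2:\ (t-x)/2\le h((t+x)/2)\bigr\}.
\]
Then $|G(h)\triangle G(g)|\le2\|h-g\|_1$. Let $\mathcal H$ be the set of
$1$-Lipschitz functions with $h(0)=h(1)=0$. Every staircase equals
$G(h)$ for some $h\in\mathcal H$, apart from the edges of the strips,
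which almost surely contain no packet.

Fix an integer $M\ge1$ and put $\eta=M^{-1/2}$. For $h\in\mathcal H$ and
$0\le k\le M$, round the values $h(j2^{-k})$ down to multiples of
$\eta2^{-k}$, and let $h_k$ interpolate the rounded values linearly.
Then $h_0=0$ and
\begin{equation}
\|h-h_M\|_\infty\le2^{1-M}.
\label{eq:approx}
\end{equation}

\begin{lemma}\label{le:chain}
If $4^M\sqrt M\le\mu$, then for every constant $s$,
\[
\E\Bigl[\sup_{h\in\mathcal H}X(G(h_M+s))\Bigr]\le16\sqrt\mu\,M^{3/4}.
\]
\end{lemma}

\begin{proof}
For $0<j<2^k$, the value of $h_k-h_{k-1}$ at $j2^{-k}$ is
$\eta2^{-k}z_{k,j}$ with an integer $z_{k,j}$. For even $j$ we have
$|z_{k,j}|\le1$. For odd $j$ we have
$|z_{k,j}|\le2+2^k|a_{k,j}|/\eta$, where
\[
a_{k,j}=h(j2^{-k})-\tfrac12\bigl\{h((j-1)2^{-k})+h((j+1)2^{-k})\bigr\}.
\]
Bessel's inequality for $h'$ in the Haar basis gives
$\sum_k\sum_{j\text{ odd}}2^{k+1}a_{k,j}^2\le1$. By the Cauchy--Schwarz
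inequality, $\sum_{k\le M}\sum_{j\text{ odd}}|a_{k,j}|\le\sqrt M/2$.
With $v_k=1+2^{-k}\sum_j|z_{k,j}|$, we obtain
\begin{equation}
\sum_{k=1}^Mv_k\le3M+\frac{\sqrt M}{2\eta}\le4M .
\label{eq:v}
\end{equation}

The function $f_k=1_{G(h_k+s)}-1_{G(h_{k-1}+s)}$ is determined by the
integer vectors $z_1,\ldots,z_k$, and $\|f_k\|_1\le2\eta2^{-k}v_k$. Give
this list of vectors the weight $\kappa=\sum_{l\le k}2^lv_l$. Since
$\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, the sum of $e^{-\kappa}$ over all
such lists is at most one. Apply Lemma~\ref{le:union} with
$\theta=2^k/\sqrt{\mu\eta}\le1$. It yields a random variable $\Xi_k$
with $\E[\Xi_k]\le0$ such that, for all $h\in\mathcal H$,
\[
X(f_k)\le\Xi_k+\sqrt{\mu\eta}\,\Bigl(2v_k+\sum_{l\le k}2^{l-k}v_l\Bigr).
\]
By (\ref{eq:v}), the last terms sum over $k$ to at most
$16M\sqrt{\mu\eta}=16\sqrt\mu\,M^{3/4}$. The initial term $X(G(h_0+s))$
does not depend on $h$ and has mean zero.
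\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Z} (i)]
If $\mu<4$, then $\E[Z]\le\mu\le2\sqrt\mu$. Two cases remain.

\smallskip\noindent
\textbf{Case 1. $4\le\mu<(n+1)^9$.}
Let $M$ be the largest integer with $4^M\sqrt M\le\mu$, and put
$s=2^{1-M}$. By (\ref{eq:approx}), $G(h)\subseteq G(h_M+s)$, and the
difference has area at most $8\cdot2^{-M}$. Packet sizes are positive,
so
\[
X(G(h))\le X(G(h_M+s))+8\mu2^{-M}.
\]
The choice of $M$ gives $\mu2^{-M}\le2\sqrt\mu\,(M+1)^{1/4}$ and
$M\le C\log(n+1)$. The result follows from Lemma~\ref{le:chain}.

\smallskip\noindent
\textbf{Case 2. $\mu\ge(n+1)^9$.}
Round the heights of each staircase down to multiples of $1/J$, where
$J=(n+1)^4$. The centered input of one strip over a time interval of
length $1/J$ has fourth moment at most
$3(\mu/J)^2+\mu/J\le4(\mu/J)^2$. By Doob's inequality and a sum over the
$J$ intervals, the largest possible rounding error in that strip has
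fourth moment at most $C\mu^2/J$. The total error over the $n$ strips
therefore has mean at most $Cn\sqrt\mu\,J^{-1/4}\le C\sqrt\mu$.

There are at most $(J+1)^n\le\exp(5(n+1)^2)$ rounded staircases $G(h)$.
Take $M=\lceil2\log_2(n+1)\rceil$. Then $4^M\sqrt M\le8(n+1)^6\le\mu$,
and $|G(h)\triangle G(h_M)|\le4/(n+1)^2$ by (\ref{eq:approx}).
Lemma~\ref{le:union} with $\theta=(n+1)^2/\sqrt\mu$ shows that the
maximum of $X(G(h))-X(G(h_M))$ over the rounded staircases has mean at
most $9\sqrt\mu$. Lemma~\ref{le:chain} with $s=0$ completes the proof.
\end{proof}

\subsection{The lower bound}

Each strip now has width at most $1/r$. Merge consecutive strips into
\textit{columns} with widths in $[1/r,3/r)$, and cut each column into
$r$ rectangles of height $1/r$. There are at most $r^2$ rectangles. Let
$\mathcal G$ be the finite set of staircases that are unions of
rectangles, and let $W$ be standard white noise on the square.

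\begin{lemma}\label{le:couple}
$\E[\max_{G\in\mathcal G}X(G)]\ge
b\sqrt\mu\,\E[\max_{G\in\mathcal G}W(G)]-r^2$.
\end{lemma}

\begin{proof}
Let $Y$ be the centered input of one rectangle, $y$ its mean number of
packets, and $s^2=y\E[S^2]$ its variance. For a $1$-Lipschitz test
function, the solution $f$ of Stein's equation for the normal law with
variance $s^2$ satisfies $\|f''\|_\infty\le2/s^2$
\cite[Lemma 2.4]{CGS}. With $S$ independent of $Y$, we have
$\E[Yf(Y)]=y\E[S\{f(Y+S)-f(Y)\}]$. Taylor's formula gives
\[
\bigl|\E[s^2f'(Y)-Yf(Y)]\bigr|\le\tfrac12y\E[S^3]\,\|f''\|_\infty\le1 .
\]
Thus $Y$ is within Wasserstein distance one of that normal law, and the
two can be coupled with mean absolute difference at most one. Couple the
rectangles independently, add the errors, and use $\E[S^2]\ge b^2$.
\end{proof}

\begin{lemma}\label{le:gauss}
If $M\ge1$ is an integer with $21\sqrt M\,16^M\le r$, then
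$\E[\max_{G\in\mathcal G}W(G)]\ge3M^{3/4}/(32\sqrt\pi)$.
\end{lemma}

\begin{proof}
Put $\delta=1/(4\sqrt M)$. The intervals of level $k$ are
$J=[j4^{-k},(j+1)4^{-k})$, $0\le j<4^k$. Let $\psi_J$ be the tent
function on $J$ with slopes $\delta$ and $-\delta$. Its integral is
$\delta|J|^2/4$. Starting from $g_0(x)=x$, define
\[
g_{k+1}=g_k+\sum_{J\text{ of level }k}\omega_J\psi_J,
\qquad k=0,\ldots,M-1.
\]
The slope $g_k'$ is constant on each $J$ of level $k$. Call $J$
\textit{active} if $|g_k'-1|\le1/2$ there. We allow $\omega_J=\pm1$ if
$J$ is active and set $\omega_J=0$ otherwise. Whether $J$ is active
depends only on the values of $\omega$ at the intervals that strictly
contain $J$.

For each such choice $\omega$, the function $g^\omega=g_M$ increases
from $0$ to $1$ with slopes in $[0,2]$. The functions $\psi_J'$ are
orthogonal, so $\|g_k'-1\|_2^2\le M\delta^2=1/16$. By Chebyshev's
inequality, at least three quarters of the intervals of each level are
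active.

On each column, take the value of $g^\omega$ at the left edge and round
it down to a multiple of $1/r$. This defines $G^\omega\in\mathcal G$,
whose height differs from $g^\omega$ by at most $7/r$.

Let $\omega\ne\omega'$, and let $\mathcal J$ be the family of maximal
intervals at which they differ. These intervals are disjoint. Each is
active for both choices and receives opposite signs. On $J\in\mathcal J$
the coarser tents cancel, so
\[
\int_J|g^\omega-g^{\omega'}|
\ge\frac{\delta|J|^2}2\Bigl(1-\sum_{l\ge1}4^{-l}\Bigr)
=\frac{\delta|J|^2}3 .
\]
The assumption on $r$ says that $14/r\le(\delta/6)16^{1-M}$. Therefore
\begin{equation}
\E[(W(G^\omega)-W(G^{\omega'}))^2]=|G^\omega\triangle G^{\omega'}|
\ge\frac\delta6\sum_{J\in\mathcal J}|J|^2 .
\label{eq:sep}
\end{equation}

Let $\omega[J]$ list the values of $\omega$ at $J$ and at the intervals
containing it. Take independent standard normal variables
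$\xi_{J,\omega[J]}$, one for each interval and each possible list, and
put
\[
Y_\omega=\frac{\sqrt\delta}4\sum_{J\text{ active}}|J|\,\xi_{J,\omega[J]} .
\]
Only intervals contained in members of $\mathcal J$ contribute to
$Y_\omega-Y_{\omega'}$. Hence
\[
\E[(Y_\omega-Y_{\omega'})^2]
\le\frac\delta{16}\sum_{J\in\mathcal J}2|J|^2\sum_{l\ge0}4^{-l}
=\frac\delta6\sum_{J\in\mathcal J}|J|^2 .
\]
By the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver}, a
centered Gaussian process with larger mean square increments has a
larger expected maximum. Thus (\ref{eq:sep}) gives
$\E[\max_\omega W(G^\omega)]\ge\E[\max_\omega Y_\omega]$.

Finally, choose $\omega$ level by level, taking at each active interval
the sign with the larger $\xi$. Given the earlier levels, the chosen
$\xi$ has mean $1/\sqrt\pi$. Each level then contributes at least
$3\sqrt\delta/(16\sqrt\pi)$ to the mean of $Y_\omega$, which proves the
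lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Z} (ii)]
Take the largest $M$ allowed in Lemma~\ref{le:gauss}, so that
$M\ge c\log r$. Since $r^2\le\sqrt\mu$, Lemma~\ref{le:couple} gives
$\E[\max_{G\in\mathcal G}X(G)]\ge\sqrt\mu\,\{c(\log r)^{3/4}-1\}$. This
is the assertion for $r\ge r_0$.
\end{proof}

\section{Proof of Theorem~\ref{th:star}}
\label{ap:star}

In this appendix and the next, $N$ is sufficiently large in terms of
$R$, $\ell$, and $b$, and $1/2\le\rho<1$. We begin with the geometry of
the placements. Recall $\dup$ from (\ref{eq:beta}).

\begin{lemma}\label{le:geom}
There are constants $a\in(0,1)$, depending only on $R$, and $\dlow>0$,
depending only on $R$ and $\ell$, such that the following hold.
\begin{itemize}
\item[(i)] Suppose that a placement satisfies $R(d_i)\ge q^*m_i/2$ for
all $i$. Then $d_i,w_i\le L^{1-a}$ for all $i$. The links with
$m_i\ge L/2$ have length at most $\dup$ each, and total length at least
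$L/3$.
\item[(ii)] $R(\ell)\le q^*L\le R(\dlow)$ and
$\dlow\le d_1^*<\ell<d_N^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Constant spacing shows that $q^*L\ge R(\ell)$.

(i) Let $\alpha_1=\inf_{d\ge1}\chi(d)>0$, so that
$R(d)\le R(1)d^{-\alpha_1}$ for $d\ge1$. Since $m_i\ge d_i/2$, we have
$R(d_i)\ge R(\ell)d_i/(4L)$. Hence
$d_i\le CL^{1/(1+\alpha_1)}\le L^{1-a}$ with
$a=\alpha_1/(2+2\alpha_1)$. If $m_i\ge L/2$, then $R(d_i)\ge R(\ell)/4$
and $d_i\le\dup$. These links are those whose midpoints lie in
$[0,L/2]$, so their total length is at least $L/2-L^{1-a}\ge L/3$.

(ii) The $d_i^*$ increase strictly and have mean $\ell$, so
$d_1^*<\ell<d_N^*$. Since $m_1^*\ge L/2$, we have $q^*\le2R(0)/L$. By
Lemma~\ref{le:IKK},
\begin{equation}
R(d_i^*)-R(d_{i+1}^*)=q^*w_i^*\le q^*d_{i+1}^* .
\label{eq:step}
\end{equation}
Let $j$ be the last index with $d_j^*\le\ell$. By (i) and
(\ref{eq:step}), $R(d_j^*)\le R(\ell)+2R(0)L^{-a}\le R(\ell/2)$, so
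$d_j^*\ge\ell/2$. For $i<j$, convexity bounds the left side of
(\ref{eq:step}) below by $|R'(\ell)|(d_{i+1}^*-d_i^*)$. Thus
$d_i^*\ge(1-C/N)d_{i+1}^*$, and
$d_1^*\ge(\ell/2)(1-C/N)^N\ge2\dlow$ for a constant $\dlow>0$. Finally,
$m_1^*\ge L-\ell/2$ gives
$q^*L\le R(2\dlow)/(1-1/(2N))\le R(\dlow)$.
\end{proof}

By (ii), $\lambda=\rho q^*L/B\asymp1$, so $D\asymp Q$. Every stable
placement satisfies the hypothesis of (i). It therefore has at least
$L/(3\dup)$ links with $m_i\ge L/2$, each with utilization at least
$R(\ell)/(4R(0))$. Lemma~\ref{le:V} now gives
\begin{equation}
D(\bm d,\rho)\asymp N+\E[V]
\qquad\text{for every stable placement }\bm d .
\label{eq:DV}
\end{equation}

\begin{lemma}\label{le:drift}
For every set $I$ of relays and every $\zeta>0$,
\[
\E\Bigl[\sup_{t\ge0}\{Z_I(t)-\zeta t\}\Bigr]
\le\frac{C\nu_I(\log N)^{3/2}}\zeta .
\]
\end{lemma}

\begin{proof}
We may assume $\nu_I>0$. By Theorem~\ref{th:Z} (i), we have
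$\E[Z_I(T)]\le\zeta T/2$ for $T=C\nu_I(\log N)^{3/2}/\zeta^2$ with $C$
large enough. Adding one packet changes $Z_I(T)$ by at most one. The
Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP}
bounds the variance of such a functional by the mean number of points,
which is $\nu_IT$.

A nondecreasing vector remains nondecreasing when it is truncated to a
window $[(j-1)T,jT]$. Hence $Z_I(kT)\le Z_1+\cdots+Z_k$, where the $Z_j$
are the independent copies of $Z_I(T)$ formed from the increments in
these windows. Since $Z_I$ is nondecreasing,
\[
\sup_{t\ge0}\{Z_I(t)-\zeta t\}
\le\zeta T+\sup_{k\ge0}\sum_{j=1}^k(Z_j-\zeta T).
\]
Kingman's inequality \cite{Kin} states that a random walk whose steps
have mean $-x<0$ and variance $v$ has expected maximum at most $v/(2x)$.
The right side therefore has mean at most $\zeta T+\nu_I/\zeta$.
\end{proof}

For a given placement, define the groups
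\[
I_k=\{i:\ 2^{-k-1}L<m_i\le2^{-k}L\},\qquad k=0,1,\ldots .
\]
By (\ref{eq:m}), $w(I_k)\le2^{-k}L$, so $\nu_{I_k}\le2^{-k}\lambda$.

\begin{lemma}\label{le:profile}
Let $p\in\{1/2,1\}$ and $\zeta>0$. Suppose that $m_N>0$ and
$\sigma_i\ge\zeta(m_i/L)^p$ for all $i$. With
$K=\lfloor\log_2(L/m_N)\rfloor$,
\[
\E[V]\le\frac{C(\log N)^{3/2}}\zeta\sum_{k=0}^K2^{-(1-p)k}.
\]
\end{lemma}

\begin{proof}
The groups $I_0,\ldots,I_K$ cover all relays. Given $(u_i)$, let $U_k$
be the largest $u_i$ with $i\in\{0\}\cup I_0\cup\cdots\cup I_k$, and let
$U_{-1}=0$. Put $\zeta_k=\zeta2^{-p(k+1)}$. Summation by parts and
$1-2^{-p}\ge1/4$ give
\[
\sum_i\sigma_i(u_i-u_{i-1})
\ge\sum_{k=0}^K\zeta_k(U_k-U_{k-1})
\ge\frac14\sum_{k=0}^K\zeta_kU_k .
\]
Since $\sum_{i\in I_k}X_i(u_i)\le Z_{I_k}(U_k)$, we obtain
$V\le\sum_k\sup_t\{Z_{I_k}(t)-\zeta_kt/4\}$. Now apply
Lemma~\ref{le:drift} to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}]
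For $\bm d^*$ we have $\sigma_i=\eps q^*m_i^*$, so Lemma~\ref{le:geom}
gives
\begin{equation}
\eps R(\ell)\,m_i^*/L\le\sigma_i\le\eps R(0)\,m_i^*/L .
\label{eq:sigma}
\end{equation}
Also $L/m_N^*\le2N$. Lemma~\ref{le:profile} with $p=1$ yields
$\E[V]\le C(\log N)^{5/2}/\eps$, and the upper bound follows from
(\ref{eq:DV}).

For the lower bound we may assume $\eps\le N^{-1/2}$, since otherwise
the term $N$ in (\ref{eq:DV}) suffices. Put
\[
k_0=\lceil(a/4)\log_2L\rceil,\qquad
k_1=\lfloor(a/2)\log_2L\rfloor,\qquad
r=\lfloor N^{a/4}\rfloor .
\]
With $m_{N+1}^*=0$, the $m_i^*$ decrease from above $L/2$ to zero in
steps $w_i^*\le L^{1-a}$. For $k_0\le k\le k_1$ we therefore have
\[
w(I_k)\ge2^{-k-1}L-L^{1-a}\ge2^{-k-2}L\ge rL^{1-a}.
\]

Let $T$ satisfy $\lambda T\ge4N$, and choose $(u_i)$ as follows. Before
$I_{k_0}$, put $u_i=0$. After $I_{k_1}$, put $u_i=2^{k_1+1}T$. On $I_k$,
$k_0\le k\le k_1$, choose a nondecreasing vector with values in the grid
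$\{2^kT(1+j/r):0\le j\le r\}$ that maximizes
\[
\sum_{i\in I_k}\{X_i(u_i)-X_i(2^kT)\}.
\]
The resulting vector is nondecreasing over all relays.

We have $\nu_{I_k}2^kT\ge\lambda T/4\ge r^4$, so Theorem~\ref{th:Z} (ii)
applies to each group. Each maximum has mean at least
$c'\sqrt{\lambda T}(\log N)^{3/4}$ for a constant $c'>0$. The terms
$X_i$ evaluated at deterministic times have mean zero. By
(\ref{eq:sigma}), the links of $I_k$ contribute at most
$\eps R(0)2^{-k}\cdot2^{k+1}T$ to $\sum_i\sigma_i(u_i-u_{i-1})$. The
links after $I_{k_1}$ contribute at most $\eps R(0)T$. Hence
\[
\E[V]\ge(k_1-k_0+1)
\bigl\{c'\sqrt{\lambda T}(\log N)^{3/4}-3\eps R(0)T\bigr\}.
\]
Take $T=\lambda(\log N)^{3/2}\{c'/(6\eps R(0))\}^2$. This satisfies
$\lambda T\ge4N$ for large $N$, because $\eps^{-2}\ge N$. Since
$k_1-k_0+1\ge c\log N$, we obtain $\E[V]\ge c(\log N)^{5/2}/\eps$.
\end{proof}

\section{Proof of Theorem~\ref{th:best}}
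\label{ap:best}

Put $\alpha=\min\{1,\inf_{d\ge\dlow/2}\chi(d)\}>0$. We use the following
consequence of the convexity of $R$:
\begin{equation}
R((1-\eta)d)\ge\{1+\eta\chi(d)\}R(d),\qquad \eta\le1 .
\label{eq:tangent}
\end{equation}

\subsection{The tapered placement}

\begin{lemma}\label{le:taper}
The vector $\bm d^\circ$ is a placement with positive hop lengths. Its
spare capacities satisfy
$\sigma_i^\circ\ge c\tau(m_i^\circ/L)^{1/2}$ for all $i$.
\end{lemma}

\begin{proof}
The numbers $m_i^*$ are the midpoints of intervals of lengths $d_i^*$
that partition $[0,L]$. Since $s^{-1/2}$ is convex,
\[
\bar\phi\le L^{-1/2}\int_0^Ls^{-1/2}\,\dd s=2 .
\]
Also $1\le\phi_i\le\sqrt{2N}$. Thus $\eta_i=\tau(\phi_i-\bar\phi)$
satisfies $-\tau\le\eta_i\le1/\sqrt2$. The lengths
$d_i^\circ=(1-\eta_i)d_i^*$ are positive, and they sum to $L$ by the
definition of $\bar\phi$. By (\ref{eq:m}),
$m_i^\circ\le(1+\tau)m_i^*\le2m_i^*$.

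From (\ref{eq:tangent}), Lemma~\ref{le:IKK}, and $\eps\ge(\beta+2)\tau$,
\begin{align*}
\sigma_i^\circ
&\ge q^*m_i^*\{1+\eta_i\chi(d_i^*)-(1-\eps)(1+\tau)\}\\
&\ge q^*m_i^*\{\eta_i\chi(d_i^*)+(\beta+1)\tau\}.
\end{align*}
If $\eta_i<0$, then $\phi_i<2$ and $R(d_i^*)=q^*m_i^*>R(\ell)/4$. In
this case $d_i^*\le\dup$ and $\eta_i\chi(d_i^*)\ge-\beta\tau$. If
$\eta_i\ge0$, then $d_i^*\ge\dlow$ gives
$\eta_i\chi(d_i^*)\ge\alpha\tau(\phi_i-2)^+$. In both cases,
\[
\sigma_i^\circ\ge q^*m_i^*\tau\{1+\alpha(\phi_i-2)^+\}
\ge\frac\alpha2\,q^*m_i^*\tau\phi_i
=\frac\alpha2\,q^*L\tau\Bigl(\frac{m_i^*}L\Bigr)^{1/2}.
\]
The lemma follows from $q^*L\ge R(\ell)$ and $m_i^*\ge m_i^\circ/2$.
\end{proof}

In particular, $\bm d^\circ$ is stable. Lemma~\ref{le:profile} with
$p=1/2$ gives
\[
\E[V]\le\frac{C(\log N)^{3/2}}\tau
\le C(\log N)^{3/2}\Bigl(\frac1\eps+\sqrt N\Bigr).
\]
By (\ref{eq:DV}), $D(\bm d^\circ,\rho)\le C\{N+(\log N)^{3/2}/\eps\}$.

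\subsection{The lower bound for every placement}

Fix a stable placement $\bm d$. By (\ref{eq:DV}), we may again assume
$\eps\le N^{-1/2}$. Put $\kappa=\beta+5$, and define the set of
\textit{tight} links by
\[
I=\{i:\ R(d_i)\le(1+\kappa\eps)qm_i\}.
\]

\begin{lemma}\label{le:tight}
$\sum_{i\in I}d_i\ge\alpha L/16$.
\end{lemma}

\begin{proof}
Suppose otherwise. We construct a placement $\bm d'$ whose throughput
exceeds $q^*$.

Multiply the length of each tight link by $1-4\eps/\alpha$, which is
positive for large $N$. This frees a length of at most $\eps L/4$. By
Lemma~\ref{le:geom} (i), the links that are not tight and have
$m_i\ge L/2$ have total length at least $L/3-L/16\ge L/4$. Stretch these
links by a common factor, at most $1+\eps$, to restore the total length
$L$. Leave the other links unchanged. By (\ref{eq:m}),
$m_i'\le(1+\eps)m_i$ for all $i$.

A tight link has $R(d_i)\le(1+\kappa\eps)R(\dlow)\le R(\dlow/2)$ for
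large $N$, so $\chi(d_i)\ge\alpha$. By (\ref{eq:tangent}) and stability,
\[
R(d_i')\ge(1+4\eps)R(d_i)>(1+4\eps)qm_i .
\]
A stretched link has $d_i\le\dup$, so $\chi(d_i)\le\beta$. Hence every
link that is not tight satisfies
\[
R(d_i')\ge(1-\beta\eps)R(d_i)>(1-\beta\eps)(1+\kappa\eps)qm_i
\ge(1+4\eps)qm_i ,
\]
where we used $\beta\kappa\eps\le1$. For every $i$, it follows that
\[
R(d_i')>\frac{(1+4\eps)(1-\eps)}{1+\eps}\,q^*m_i'\ge q^*m_i' ,
\]
because $\eps\le1/2$. This contradicts the definition of $q^*$.
\end{proof}

Since $w_i\ge d_i/2$, Lemma~\ref{le:tight} gives $w(I)\ge\alpha L/32$,
and hence $\nu_I\asymp1$. With $r=\lfloor N^{a/4}\rfloor$,
Lemma~\ref{le:geom} (i) gives $w_i\le w(I)/r$ for all $i$.

Let $T$ satisfy $\nu_IT\ge N$. Among nondecreasing vectors
$(u_i)_{i\in I}$ of multiples of $T/r$ in $[0,T]$, choose one that
maximizes $\sum_{i\in I}X_i(u_i)$. For $i\notin I$, put $u_i=u_{i-1}$.
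The whole vector depends only on the processes $X_i$ with $i\in I$, so
$\E[X_i(u_i)]=0$ for $i\notin I$. The vector rises only at tight links,
where $\sigma_i\le\kappa\eps R(0)$. By Theorem~\ref{th:Z} (ii), there is
a constant $c'>0$ such that
\[
\E[V]\ge c'\sqrt T(\log N)^{3/4}-\kappa\eps R(0)T .
\]
Take $T=(\log N)^{3/2}\{c'/(2\kappa\eps R(0))\}^2$, which satisfies
$\nu_IT\ge N$ for large $N$. Then $\E[V]\ge c(\log N)^{3/2}/\eps$, with
a constant that does not depend on $\bm d$. Together with (\ref{eq:DV})
and the bound for $\bm d^\circ$, this proves Theorem~\ref{th:best}.
\qed

\end{document}
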